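# Minimax Deconvolution on the Half-Line via Complex Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distribution of a nonnegative variable $X$ is to be recovered from $n$ copies of $X+U$, where the law of $U$ is known. For Sobolev densities that vanish on the negative half-line, we compare the pointwise minimax risk of the distribution function and of the density with an explicit Wiener–Hopf quantity $\sigma_n(x)$. The risk is at most $C\sigma_n(x)$ for every error law. It is at least $c\sigma_n(x')$, $x'<x$, for every bounded error, and at least $c\sigma_{n^{2+\varepsilon}}(x)$ for every error with an exponential moment. For the density, the exponent 2 cannot be lowered. Among errors with all moments, we characterize those that permit a polynomial rate.

For Gaussian errors, nonnegativity changes the classical rate. Under only a moment bound on $X$, the minimax $L_p$-rate for the quantile function is $(\log n)^{-3/4}$ instead of $(\log n)^{-1/2}$. The pointwise Sobolev risk is found with its exact constant, which is defined by an obstacle problem. The quantile rate $(\log n)^{-1/2}$ is attainable for every error law.

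**Keywords and phrases:** Deconvolution, Scale mixture, Moment problem, Outer function, Minimax rate

**Contents**

1. Introduction
2. Notation and Assumptions
3. Asymptotic Properties of $R_n$ and $\sigma_n$
4. Applications and Examples

## 1. Introduction

The deconvolution problem on the half-line is the following. One observes $n$ independent copies of
$$Y=X+U,\qquad X\ge 0,$$
where $X$ has an unknown distribution function (cdf) $F$. The error $U$ is independent of $X$ and has a known law $F_U$ with characteristic function $\varphi$.

With $V=e^{-X}$ and $W=e^{-U}$, this is the scale mixture $VW$ with $V\in(0,1]$. If $W$ has all moments, then $EV^k=E(VW)^k/EW^k$, so the Hausdorff moment problem identifies $F$ whatever the zeros of $\varphi$. Mnatsakanov and Hakobyan [17] use such relations to construct estimators in mixture and errors-in-variables models. They obtain rates for exact moments and for directly observed samples, but not for these indirect models.

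Two questions arise:

(i) How accurately can $F$, its density and its quantile function be recovered under a given error law?

(ii) Which feature of the error law determines this accuracy?

On the whole line, the classical answers assume that $\varphi$ has no zeros and decays regularly; see Carroll and Hall [4] and Fan [10]. For Gaussian errors the optimal Wasserstein rate is $(\log n)^{-1/2}$ (Dedecker and Michel [5]). Multiplicative errors are treated by Belomestny and Goldenshluger [2].

Periodic zeros of $\varphi$ can slow the rate (Hall and Meister [14]). A finite left endpoint removes this effect; see Groeneboom and Jongbloed [13] and Delaigle and Meister [6]. Belomestny and Goldenshluger [3] handle zeros on finitely many arithmetic progressions, and Mabon [15] studies Laguerre estimators for nonnegative errors.

For compactly supported $X$, Meister [16] obtains logarithmic rates by analytic continuation. Wu and Yang [20] obtain the Wasserstein rate $\log\log n/\log n$ for Gaussian errors by the method of moments.

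On the half-line, the complex moments $EV^{-iz}=Ee^{izX}$ form a bounded analytic function of $z$ in the upper half-plane. We show that the accuracy of recovery is governed by the Poisson integral of
$$\log\big((1+t^2)^s+n|\varphi(t)|^2\big),$$
where $s$ is the smoothness of the density. The resulting upper bound needs no assumption on $U$. For bounded errors it is matched up to a constant and an arbitrarily small shift of the point of estimation. For unbounded errors the lower bound has the losses stated in Theorem 3.2.

Nonnegativity turns out to do more than neutralize zeros. If $\varphi$ has no zeros and decays like $e^{-|t|^\beta}$ with $\beta>1$, and $U$ has a moment of some positive order, the resolution improves from $(\log n)^{-1/\beta}$ to exactly the order $(\log n)^{-(1+1/\beta)/2}$.

The factorization we use comes from prediction theory (Wiener [19], Dym and McKean [8]). The link between linear estimators and hardest two-point problems is due to Donoho and Liu [7]. The main new step turns the extremal function of the Hilbert space problem into two indistinguishable probability densities, with no regularity assumption on $\varphi$.

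Section 2 contains the notation. In Section 3 we prove the general bounds (Theorems 3.1 and 3.2), the criterion for polynomial rates (Theorem 3.3) and the logarithmic rates (Theorem 3.4). Section 4 treats quantile functions, scale mixtures, the exact Gaussian constant and three examples.

## 2. Notation and Assumptions

Write $z=\xi+iy$, $\mathbb C_+=\{y>0\}$ and $\hat h(z)=\int e^{izt}h(t)\,dt$, and similarly for measures. Put $H(t)=\int_0^t h$. The Poisson integral is
$$P[\ell](z)=\frac1\pi\int\frac{y\,\ell(t)}{(t-\xi)^2+y^2}\,dt .$$
We use basic facts on Hardy spaces from [12] and on superharmonic functions from [1].

Fix $s>1/2$, $B>0$ and $j\in\{0,1\}$, and put $r=s+\frac12-j$. Let $\mathcal F$ be the class of densities $f$ that vanish on $(-\infty,0)$ and satisfy
$$\|f\|_{(s)}^2:=\frac1{2\pi}\int(1+t^2)^s|\hat f(t)|^2dt\le B^2 .$$
Smoothness is thus required across the origin. The density of $Y$ is $g=f*F_U$. For $x>0$, the minimax risk for the cdf ($j=0$) or the density ($j=1$) is
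$$R_n(x)=\inf_{\tilde\theta}\sup_{f\in\mathcal F}\Big(E\big(\tilde\theta-F^{(j)}(x)\big)^2\Big)^{1/2}.$$
Throughout, $n\ge3$ and $L=\log n$. The positive constants $c,C$ may depend on $F_U$ and on all fixed parameters, but not on $n$.

Call $\Phi$ *admissible* if it is analytic in $\mathbb C_+$, $\Phi(-\bar z)=\overline{\Phi(z)}$, and $|\Phi(z)|\le|1-iz|^{-s}$. By the Paley–Wiener theorem, $\Phi=\hat k_1$ for a real $k_1\in L_2(0,\infty)$. Put $k_0(t)=\int_0^tk_1$ and
$$\sigma_\Phi^2(x)=\int_0^xk_j^2,\qquad S_\Phi(y)=\int_0^\infty e^{-2yt}k_j^2(t)\,dt=\frac1{2\pi}\int|z|^{2j-2}|\Phi(z)|^2d\xi .\tag{2.1}$$
For $y\ge1$ these definitions give
$$S_\Phi(y)-e^{-2(y-1)x}S_\Phi(1)\le\sigma^2_\Phi(x)\le e^{2xy}S_\Phi(y).\tag{2.2}$$

For a bounded even $\ell\ge0$, let $\Theta_\ell$ be the outer function with $|\Theta_\ell|=e^{-P[\ell]}$ and $\Theta_\ell(i)>0$. For real $N\ge1$ define
$$\ell_N(t)=\tfrac12\log\Big(1+\frac{N|\varphi(t)|^2}{(1+t^2)^s}\Big),\qquad\Phi_N(z)=\frac{\Theta_{\ell_N}(z)}{(1-iz)^{s}},\qquad\sigma_N=\sigma_{\Phi_N}.$$
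Equivalently,
$$|\Phi_N|^2=\exp\big(-P[\log w_N]\big),\qquad w_N(t)=(1+t^2)^s+N|\varphi(t)|^2 .\tag{2.3}$$
For $j=1$, $\sigma_N^2(x)$ is the mean square error of predicting, $x$ time units ahead, a stationary process with spectral density $1/(2\pi w_N)$; see [8].

For $0<\beta<\infty$ we shall sometimes assume one of the following:

* $(L_\beta)$: $|\varphi(t)|\ge c\,e^{-C|t|^\beta}$ for all $t$.
* $(U_\beta)$: $|\varphi(t)|\le e^{-c|t|^\beta}$ for large $|t|$, and $E|U|^b<\infty$ for some $b>0$.

Condition $(L_\infty)$ imposes no restriction. Condition $(U_\infty)$ means that $\varphi$ has compact support and $E|U|^b<\infty$ for some $b>0$. It holds for the density $(1-\cos u)/(\pi u^2)$. With $1/\infty=0$, put
$$a_n=L^{1/\beta},\qquad\Omega_n=\max\{a_n,\sqrt{a_nL}\}.$$

Lower bounds use the two-point method [18, Chapter 2]. If two laws in the class give observation densities with $\|g_+-g_-\|_1\le1/n$ or $\chi^2(g_+,g_-)\le1/n$, then the minimax risk is at least an absolute constant times the distance between the two targets.

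## 3. Asymptotic Properties of $R_n$ and $\sigma_n$

Let $k_0,k_1$ correspond to $\Phi_n$, and put
$$v_x(t)=k_j(x-t)I_{[0,x]}(t),\qquad K_x=k_1*v_x*F_U,\qquad\tilde\theta_n(x)=\sum_{i=1}^nK_x(Y_i).$$

**Theorem 3.1.** *For every error law and every $x>0$,*
$$R_n^2(x)\le\sup_{f\in\mathcal F}E\big(\tilde\theta_n(x)-F^{(j)}(x)\big)^2\le C\sigma_n^2(x),$$
*where $C$ depends only on $s$ and $B$.*

*Proof.* Consider the real functions $h$ that vanish on $(-\infty,0)$ and have $\|h\|_{(s)}<\infty$, with the squared norm
$$\|h\|_{(s)}^2+n\|h*F_U\|_2^2=\frac1{2\pi}\int w_n|\hat h|^2 .\tag{3.1}$$
For such $h$ we have $(1-iz)^s\hat h\in H^2(\mathbb C_+)$. Both $\Theta_{\ell_n}$ and its reciprocal are bounded. Hence $v\mapsto k_1*v$ is an isometry of $L_2(0,\infty)$ onto this space.

If $h=k_1*v$, then $H^{(j)}(x)=\int v\,v_x$. So the functional $h\mapsto H^{(j)}(x)$ has norm $\sigma_n(x)$ and is represented by $e_x=k_1*v_x$. In particular,
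$$F^{(j)}(x)=\langle f,e_x\rangle_{(s)}+n\int gK_x,\qquad\|e_x\|_{(s)}^2+n\|K_x\|_2^2=\sigma_n^2(x).$$
The bias of $\tilde\theta_n(x)$ is therefore at most $B\|e_x\|_{(s)}$. Its variance is at most $n\|g\|_\infty\|K_x\|_2^2$, and $\|g\|_\infty\le\|f\|_\infty\le C_sB$. ∎

To reverse this bound we need a localized version of the extremal function. Let $\Gamma_s$ be the gamma density with transform $(1-iz)^{-s}$.

**Lemma 3.1.** *Let $\Phi$ be admissible, $x>0$ and $0<\delta\le1/2$. There are a real $v\in L_2(0,x)$ of norm one and a real $h$ on $[0,\infty)$ such that*
$$H^{(j)}(x)\ge e^{-4\delta x}\sigma_\Phi(x),\qquad|\hat h(z)|\le|\Phi(z+2i\delta)\,\hat v(z+2i\delta)|\quad(\operatorname{Im}z\ge-\delta).\tag{3.2}$$
*Moreover, $h=\Gamma_s*q$, where $q$ is supported in $[0,\infty)$, $\int q=0$, $\|q\|_2\le1$ and $\|q\|_1\le\delta^{-1/2}$.*

*Proof.* Put $H(t)=e^{-2\delta t}(k_0*v)(t)$ and $h=H'$. Then
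$$\hat h(z)=\frac z{z+2i\delta}\,\Phi(z+2i\delta)\,\hat v(z+2i\delta),$$
which gives the second inequality in (3.2).

The function $\hat q=(1-iz)^s\hat h$ vanishes at $0$, and for $\operatorname{Im}z\ge-\delta$ its modulus is at most $|\hat v(z+2i\delta)|$. By the Paley–Wiener theorem, $q$ is supported in $[0,\infty)$ and $\|e^{\delta t}q\|_2\le1$. The bounds on $q$ follow.

Finally, $H^{(j)}(x)=e^{-2\delta x}(m*v)(x)$, where $m=k_0$ if $j=0$ and $m=k_1-2\delta k_0$ if $j=1$. In the second case
$$k_1(t)=m(t)+2\delta\int_0^te^{2\delta(t-u)}m(u)\,du .$$
Thus in both cases $\sigma_\Phi(x)\le e^{2\delta x}\|m\|_{L_2(0,x)}$. Choose $v$ to maximize $(m*v)(x)$. ∎

Let $T_n=\inf\{T\ge2:\mathbf P(|U|>T)\le1/n\}$. This sequence is bounded if $U$ is bounded, and it is $n^{o(1)}$ if $U$ has all moments.

**Theorem 3.2.** *Let $0<x'<x$ and $\varepsilon>0$.*

(i) *For every error law, $R_n(x)\ge c\,T_n^{-1/2}\sigma_{n^2}(x)$.*

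(ii) *If $Ee^{b|U|}<\infty$ for some $b>0$, then $R_n(x)\ge c\,\sigma_{n^{2+\varepsilon}}(x)$.*

(iii) *If $U$ is bounded below, then $R_n(x)\ge c\,T_n^{-1/2}\sigma_n(x')$. In particular, for every bounded error,*
$$c\,\sigma_n(x')\le R_n(x)\le C\sigma_n(x).$$

*Proof.* Let $0\le\rho<x$. Apply Lemma 3.1 to $\Phi_N$ at the point $x-\rho$. Let $f_0$ be the convolution of $\Gamma_s$ with the exponential density of rate $\lambda=\delta\min(1,B^2)$. Then $\|f_0\|_{(s)}^2=\lambda/2\le B^2/4$.

Take a small constant $\varepsilon_0\le\min(1,B/2)$ and put $\theta=\varepsilon_0\sqrt\delta$. With $q_\pm$ the positive and negative parts of $q$, define
$$f_\pm=\big(1-\tfrac12\theta\|q\|_1\big)f_0+\theta\,(\Gamma_s*q_\pm)(\cdot-\rho).\tag{3.3}$$
These densities belong to $\mathcal F$, are at least $f_0/2$, and differ by $\theta h(\cdot-\rho)$. Their targets differ by at least $\theta e^{-2x}\sigma_N(x-\rho)$.

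Let $F_U^T$ be the restriction of the error law to $[-T,T]$, let $\varphi_T$ be its transform, and put $\tau=\mathbf P(|U|>T)$. The function
$$e^{iTz}\varphi_T(-z)\Phi_N(z)$$
is bounded and analytic in $\mathbb C_+$. By (2.3), its modulus is at most $N^{-1/2}+\tau$ on the real line, and hence throughout $\mathbb C_+$. Since $|\varphi_T(-\xi-i\delta)|=|\varphi_T(\xi-i\delta)|$, we obtain
$$|\varphi_T(\xi-i\delta)\,\Phi_N(\xi+i\delta)|\le e^{\delta T}(N^{-1/2}+\tau).$$
By (3.2), this product controls the transform of $h*F_U^T$ on the line $\operatorname{Im}z=-\delta$. Plancherel's theorem gives
$$\big\|e^{\delta t}(h*F_U^T)\big\|_2\le e^{\delta T}(N^{-1/2}+\tau).\tag{3.4}$$
The function $h*F_U^T$ vanishes below $-T$, and $\|h\|_1\le\delta^{-1/2}$. The Cauchy–Schwarz inequality therefore yields
$$\|g_+-g_-\|_1\le2\varepsilon_0e^{2\delta T}(N^{-1/2}+\tau).\tag{3.5}$$

For (i), take $\rho=0$, $N=n^2$, $T=T_n$ and $\delta=1/T_n$. Then (3.5) is at most $1/n$ for small $\varepsilon_0$.

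For (ii), take $\rho=0$, $N=n^{2+\varepsilon}$, and $T=CL$ so large that $\tau\le N^{-1/2}$. Choose a constant $\delta$ with $e^{2\delta T}\le n^{\varepsilon/2}$. Again (3.5) is at most $1/n$.

For (iii), translate $U$ so that its essential infimum is $0$. This changes $T_n$ by a bounded factor. Take $\rho=x-x'$, $N=n$, $T=T_n$ and $\delta=1/T_n$.

The event that all $n$ errors are at most $T$ has probability at least $1/4$. Conditionally on it, the observations are independent with densities $g^T_\pm=f_\pm*F_U^T/(1-\tau)$. These densities agree below $\rho$. For $t\ge\rho$,
$$g^T_-(t)\ge\tfrac12\lambda e^{-\lambda t}\int_0^\rho\Gamma_s*F_U^T\ge c\,\delta e^{-2\delta(t-\rho)} .$$
By (3.4), $\chi^2(g_+^T,g_-^T)\le C\theta^2/(\delta n)=C\varepsilon_0^2/n$. The two-point bound in the conditional experiment proves (iii). ∎

We can now decide when a polynomial rate is possible.

**Theorem 3.3.** *If $U$ has all moments, the following are equivalent:*

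(a) *For some $x>0$ there is $\gamma>0$ with $R_n(x)=O(n^{-\gamma})$.*

(b) *For every $x>0$ there is such a $\gamma$.*

(c) *There is $A\ge1$ such that, for all large $\xi$,*
$$\operatorname{Leb}\big\{t:|t-\xi|\le A\log\xi,\ |\varphi(t)|\ge\xi^{-A}\big\}\ge A^{-1}\log\xi .\tag{3.6}$$

*The implication* (c) ⇒ (b) *holds for every error law.*

*Proof.* Assume (a). By Theorem 3.2(i), after decreasing $\gamma$, we have $\sigma_N(x)\le N^{-\gamma}$ for all large squares $N$. Given a large $\xi$, choose a square $N$ between $\xi^{2(s+1)/\gamma}$ and twice that number. Put $y=\gamma x^{-1}\log N$.

Since $S_{\Phi_N}(1)\le C$, splitting the integral for $\hat k_j$ at $x$ gives
$$|z|^{j-1}|\Phi_N(z)|\le\sqrt x\,\sigma_N(x)+Ce^{-xy}\le CN^{-\gamma}.$$
Consequently $P[\ell_N](z)\ge\frac\gamma2\log N-C$.

Let $E=\{|\varphi|\ge N^{-1/2}\}$. As $\ell_N\le1+\frac12(\log N)I_E$, we get $P[I_E](z)\ge\gamma/2$ for large $\xi$. The Poisson kernel is at most $1/(\pi y)$ and has mass at most $\gamma/4$ outside $|t-\xi|\le4y/\gamma$. So $E$ has measure at least $\pi\gamma y/4$ in this interval. This proves (c).

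Assume (c), and let $0<\alpha\le1/(8A+8s)$. Windows $[\xi-A\log\xi,\xi+A\log\xi]$ can be laid end to end to cover a half-line. For large $n$, those in $[0,2n^\alpha]$ have length at most $3A\alpha L$. By (3.6), $\ell_n\ge L/4$ on a proportion at least $1/(2A^2)$ of each of them.

Hence, for $0\le\xi\le n^\alpha$, we have $\ell_n\ge L/4$ on a subset of $[\xi,\xi+10A\alpha L]$ of measure at least $\alpha L/A$. For $y=\vartheta\alpha L$ with $0<\vartheta\le1$, this gives
$$P[\ell_n](\xi+iy)\ge c_0\vartheta L\qquad(|\xi|\le n^\alpha),$$
where $c_0$ depends only on $A$. By (2.1) and (2.2),
$$\sigma_n^2(x)\le Cn^{2x\vartheta\alpha}\big(n^{-2c_0\vartheta}+n^{-2r\alpha}\big).$$
Choose $\vartheta\le r/(2x)$ and $\alpha\le c_0/(2x)$. Theorem 3.1 gives (b), which implies (a). ∎

**Remark 3.1.** Condition (3.6) strengthens Ehrenpreis's condition of slow decrease for convolution equations [9], which asks for a single such $t$ in each window.

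Next we evaluate $\sigma_\Phi$ when the information is confined to low frequencies.

**Lemma 3.2.** *Let $\Phi=(1-iz)^{-s}\Theta_\ell$, where $\ell\ge c_1L\,I_{[-c_2a_n,c_2a_n]}$ with constants $c_1,c_2>0$. Then $\sigma_\Phi(x)\le C\Omega_n^{-r}$. If $\ell$ equals this lower bound, then also $\sigma_\Phi(x)\ge c\,\Omega_n^{-r}$.*

*Proof.* We have $P[\ell](\xi+i)\ge cL$ for $|\xi|\le c_2a_n$, and $P[\ell](\xi+i)\ge ca_nL/\xi^2$ otherwise. Therefore
$$S_\Phi(1)\le Cn^{-c}+C\int_{c_2a_n}^\infty\xi^{-2r-1}e^{-ca_nL/\xi^2}d\xi\le C\Omega_n^{-2r},$$
and (2.2) gives the upper bound.

In the case of equality, let $y\ge1$ and $|\xi|\ge(1+2c_2)y\Omega_n$. Then $P[\ell](z)\le Cya_nL/\xi^2\le C$. Thus $S_\Phi(y)\ge c(y\Omega_n)^{-2r}$, with $c$ independent of $y$. Apply the left inequality in (2.2) with a large fixed $y$. ∎

**Theorem 3.4.** *Let $0<\beta\le\infty$. Under $(L_\beta)$, $R_n(x)\le C\Omega_n^{-r}$. Under $(U_\beta)$, $R_n(x)\ge c\,\Omega_n^{-r}$. In particular, $R_n(x)\le C(\log n)^{-r/2}$ for every error law, and no faster rate holds for all error laws.*

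*Proof.* Under $(L_\beta)$ there is $c_2>0$ such that $\ell_n\ge L/4$ on $[-c_2a_n,c_2a_n]$ for large $n$. For $\beta=\infty$ this uses only the continuity of $\varphi$ at zero. Apply Lemma 3.2 and Theorem 3.1.

Under $(U_\beta)$, take $\ell=ML\,I_{[-Ma_n,Ma_n]}$ with a large constant $M$. Then $|\Theta_\ell(\xi+i)|\le n^{-M/4}$ for $|\xi|\le Ma_n$, while $(U_\beta)$ controls the other frequencies. So $M$ can be chosen with
$$\sup_\xi|\varphi(\xi)\,\Theta_\ell(\xi+i)|\le n^{-2-1/b}.\tag{3.7}$$
Apply Lemma 3.1 to $\Phi=(1-iz)^{-s}\Theta_\ell$ with $\delta=1/2$. By (3.2), $\|h*F_U\|_2\le n^{-2-1/b}$ and $\|e^{t/2}h\|_2\le1$. The latter bound implies $\int|t|^b|h*F_U|\le C$. Splitting at $|t|=n^{2/b}$ gives
$$\|h*F_U\|_1\le Cn^{-2}.\tag{3.8}$$
The pair (3.3) with $\rho=0$, together with Lemma 3.2, proves the lower bound. ∎

## 4. Applications and Examples

We first drop the smoothness assumption and estimate quantile functions. We then determine the Gaussian risk exactly and discuss some irregular errors.

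*Estimation of a quantile function.* Fix $p\ge1$ and $D>0$. Let $\mathcal P$ be the class of all laws on $[0,\infty)$ with $EX^{2p}\le D$. Denote by $Q$ the quantile function of $F$. The distance $\|Q-\tilde Q\|_p$ in $L_p(0,1)$ is the Wasserstein distance of order $p$. We need a one-sided counterpart of Esseen's smoothing inequality.

**Lemma 4.1.** *Let $M\ge1$ and $0<a_0\le a\le M^2$. If the characteristic functions of $F,\tilde F\in\mathcal P$ differ by at most $e^{-M}$ on $[-a,a]$, then*
$$\|Q-\tilde Q\|_p\le C(p,D,a_0)\,(aM)^{-1/2}.$$

*Proof.* Let $\mu$ be the difference of the two laws. In $\mathbb C_+$ we have $|\hat\mu(z)|\le\min(2,C|z|)$.

The map $\zeta\mapsto i/\zeta$ sends the right half-plane onto $\mathbb C_+$. It sends the boundary rays $|\operatorname{Im}\zeta|\ge1/a$ into $[-a,a]$. These rays have harmonic measure at least $1/2$ at each point of the line $\operatorname{Re}\zeta=1/a$. On this line the two-constants theorem gives $|\hat\mu(i/\zeta)|\le2e^{-M/2}$. Combining the bounds,
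$$|\hat\mu(i/\zeta)|\le Ce^{-M/6}|\zeta|^{-2/3}.$$

Let $S=\pm\sqrt X$ with an independent symmetric sign, and define $\tilde S$ likewise. Their characteristic functions differ by $\chi(\tau)=\int\cos(\tau\sqrt t)\,d\mu(t)$. A classical Laplace transform identity gives
$$\int_0^\infty e^{-\zeta\lambda}\,\frac{\chi(2\sqrt\lambda)}{\sqrt{\pi\lambda}}\,d\lambda=\zeta^{-1/2}\hat\mu(i/\zeta).$$
The right side is integrable on $\operatorname{Re}\zeta=1/a$. Inversion along this line yields
$$|\chi(\tau)|\le C|\tau|a^{1/6}e^{\tau^2/(4a)-M/6}\le Ce^{-cM}\qquad\text{for }|\tau|\le\Omega:=\sqrt{aM/3}.$$

Let $Z$ be an independent variable with all moments whose characteristic function is supported in $[-1,1]$. The densities $d,\tilde d$ of $S+Z/\Omega$ and $\tilde S+Z/\Omega$ differ uniformly by at most $Ce^{-cM}$. Their moments of order $4p$ are bounded, so truncation gives $\int|u|^{2p}|d-\tilde d|\le Ce^{-cM}$.

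By maximal coupling, the laws of the two squares are within Wasserstein distance $Ce^{-cM}$. Finally, $\|(S+Z/\Omega)^2-S^2\|_p\le C/\Omega$, and the same holds for $\tilde S$. ∎

**Theorem 4.1.** *Let $1\le\beta\le\infty$. The risk*
$$\inf_{\tilde Q}\sup_{F\in\mathcal P}E\|\tilde Q-Q\|_p$$
*is at most $C(\log n)^{-(1+1/\beta)/2}$ under $(L_\beta)$, and at least $c(\log n)^{-(1+1/\beta)/2}$ under $(U_\beta)$. Thus it has order $(\log n)^{-3/4}$ for Gaussian errors, and it is $O((\log n)^{-1/2})$ for every error law.*

*Proof.* Choose $a=ca_n$ so that $|\varphi|\ge n^{-1/4}$ on $[-a,a]$ for large $n$. Select $\tilde F$ from a countable dense subset of $\mathcal P$ so as to minimize, within $1/n$, the $L_2[-a,a]$-distance between its characteristic function and
$$\frac1{n\varphi(t)}\sum_{k=1}^ne^{itY_k}.$$
Let $\mu$ be the difference of the laws $\tilde F$ and $F$. By Markov's inequality,
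$$\|\hat\mu\|_{L_2[-a,a]}\le3n^{-1/8}\tag{4.1}$$
outside an event of probability at most $2an^{-1/4}$. Since $\hat\mu$ has a bounded derivative, (4.1) implies $|\hat\mu|\le Cn^{-1/12}$ on $[-a,a]$. Apply Lemma 4.1 with $M=cL$. On the exceptional event the loss is bounded.

For the lower bound, take $M$ and $\ell$ as in (3.7). Put $\xi_0=2M\Omega_n$ and $v(t)=e^{-t}\cos(\xi_0t)$ for $t\ge0$. Define $h$ by
$$\hat h(z)=\frac z{z+i}\,\Theta_\ell(z+i)\,\hat v(z+i).$$
As before, $h$ is real and supported in $[0,\infty)$, $\int h=0$, $\|e^{t/2}h\|_2\le1$, and (3.8) holds.

For $y\in\{0,1\}$, at the point $\xi_0+i(1+y)$ we have $P[\ell]\le2$ and $\operatorname{Re}\hat v\ge1/6$. Hence
$$|\hat h(\xi_0+iy)|\ge c,\qquad y=0,1.\tag{4.2}$$
For a small constant $\theta$, complete the measures $\theta h_\pm(t)\,dt$ to probability laws by adding equal atoms at zero. Both laws lie in $\mathcal P$. Their Wasserstein distance is at least $\theta|\hat h(\xi_0)|/\xi_0\ge c/\Omega_n$. By (3.8), the two-point bound applies. ∎

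*Scale mixture models.* Suppose that one observes copies of $VW$, where $W>0$ has a known law and is independent of $V$. Put $U=-\log W$.

**Corollary 4.1.** *The bounds of Theorem 4.1 with $p=1$ hold for the quantile function of $V$, over the class of all laws on $(0,1]$. The minimax rate is $(\log n)^{-1}$ for exponential $W$ and $(\log n)^{-3/4}$ for lognormal $W$. It is $O((\log n)^{-1/2})$ for every $W$.*

*Proof.* Use the preceding estimator for $X=-\log V$, now minimizing over all laws on $[0,\infty)$. Since $\log|\hat\mu|\le P[\log|\hat\mu|]$, Jensen's inequality and (4.1) give $|\hat\mu(\xi+i)|\le Cn^{-c}$ for $|\xi|\le a$.

Complete $e^{-t}dF(t)$ and $e^{-t}d\tilde F(t)$ to probability laws by atoms at zero. Their second moments are at most one, and their characteristic functions differ by $\hat\mu(\xi+i)-\hat\mu(i)$. So Lemma 4.1 applies to them.

If $\lambda$ is 1-Lipschitz on $[0,1]$ and $\lambda(0)=0$, then $e^t\lambda(e^{-t})$ is 2-Lipschitz and bounded by one. Thus $|\int\lambda(e^{-t})\,d\mu(t)|\le C/\Omega_n$. Kantorovich duality gives the upper bound.

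For the lower bound, use (4.2) with $y=1$ and the test function $u\mapsto u^{1-i\xi_0}$, whose Lipschitz constant is at most $1+\xi_0$. For standard exponential $W$ we have $|\varphi(t)|^2=\pi t/\sinh(\pi t)$, so $\beta=1$. ∎

**Remark 4.1.** If $W\le1$, then $K_x(-\log u)$ extends continuously to $[0,1]$ and can be approximated uniformly by polynomials. The bound of Theorem 3.1 is then attained by a finite linear combination of the empirical moments of $VW$, as in the approach of [17].

*Gaussian errors: the exact constant.* Let $\Psi(z)=\frac12(1-|z|^2)_+$, and let $u_*$ be its least superharmonic majorant in $\mathbb C_+$. The minimum principle and minimality give
$$P[\Psi]\le u_*\le P[I_{[-1,1]}].$$
The function $u_*$ is harmonic outside the unit disc. Reflecting it across the real axis and expanding at infinity, we obtain
$$u_*(z)=\big(\kappa+O(1/|z|)\big)\frac y{|z|^2}\quad(z\to\infty),\qquad u_*(z)\ge\frac{cy}{1+|z|^2},\tag{4.3}$$
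with an absolute constant $\kappa\in[2/(3\pi),2/\pi]$.

**Theorem 4.2.** *If $U$ is standard normal, then for every fixed $x>0$,*
$$R_n(x)\sim\frac B{\sqrt{2\pi r}}\left(\frac x{\kappa(\log n)^{3/2}}\right)^{r/2},\qquad n\to\infty .$$

*Proof.* Fix a small $\varepsilon>0$. In both parts we let $\varepsilon\to0$ at the end.

*Upper bound.* Put $M=(1-\varepsilon)L$. For $z\in\mathbb C_+$, the statistic
$$\tilde\phi(z)=e^{z^2/2}\,n^{-1}\sum_ke^{izY_k}$$
is unbiased for $\hat f(z)$. Because $X\ge0$, its variance is at most $e^{|z|^2}/n$. Define
$$\|\phi\|_*=\sup\big\{|\phi(z+i)|e^{-|z|^2/2}:z\in\mathbb C_+,\ |z|^2\le M\big\}.$$
The mean value inequality on unit discs gives $E\|\tilde\phi-\hat f\|_*^2\le e^{C\sqrt L}/n$.

From a countable dense subset of $\mathcal F$, choose $f^\circ$ whose transform minimizes the $\|\cdot\|_*$-distance to $\tilde\phi$ within $1/n$. Put $h=f^\circ-f$. With probability $1-O(n^{-\varepsilon/2})$ we have $\|\hat h\|_*\le e^{-M/2}$. On this event, unless $h=0$, the function
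$$\zeta\mapsto-M^{-1}\log\big(|\hat h(\sqrt M\zeta+i)|/2\big)$$
is a superharmonic majorant of $\Psi$. Therefore
$$|\hat h(z+i)|\le2\exp\big(-Mu_*(z/\sqrt M)\big).\tag{4.4}$$

Put $\Omega=(\kappa M^{3/2}/x)^{1/2}$, $\Omega'=(1-2\varepsilon)\Omega$ and $m=\lceil\log^2L\rceil$. Let $J$ be the kernel with $\hat J(z)=\exp(-(z/\Omega')^{2m})$. Our estimator is $(F^\circ*J)^{(j)}(x)$. By the Cauchy–Schwarz inequality,
$$|(F-F*J)^{(j)}(x)|^2\le\frac{B^2}{2\pi}\int|t|^{-2r-1}(1-\hat J(t))^2dt\sim\frac{B^2}{2\pi r}\,\Omega'^{-2r}.\tag{4.5}$$

The remaining error is
$$(H*J)^{(j)}(x)=\frac1{2\pi}\int e^{-izx}(-iz)^{j-1}\hat h(z)\hat J(z)\,d\xi,\qquad z=\xi+i(m+1).$$
On this line $|\hat J(z)|\le e$ when $|z|\le\Omega'$. Since $m^2/\Omega\to0$, we have $|\hat J(z)|\le\exp(-\frac12|z/\Omega'|^{2m})$ when $|z|>\Omega'$.

For $|\xi|\le(1-\varepsilon)\Omega$ and large $n$, (4.3) and (4.4) give $|\hat h(z)|\le2e^{-(1+\varepsilon)xm}$. Here the expansion in (4.3) is used for $|\xi|\ge M^{3/5}$, and the inequality for smaller $|\xi|$. Consequently
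$$|(H*J)^{(j)}(x)|\le C\Omega e^{-\varepsilon xm}+C\Omega\exp\big(xm-c(1+\varepsilon)^{2m}\big)=o(\Omega^{-r}).$$
On the exceptional event the error is bounded, by (4.5) applied to $F^\circ$. This proves the upper bound.

*Lower bound.* Let $G(z,\zeta)=\log|(z-\bar\zeta)/(z-\zeta)|$. The Riesz decomposition of $u_*$ is
$$u_*=P[\ell]+\int G(\cdot,\zeta)\,d\mu(\zeta),$$
where $\ell$ is even, $\Psi\le\ell\le I_{[-1,1]}$ on the real line, and $\mu$ is carried by $\mathbb C_+\cap\{|\zeta|\le1\}$. Fatou's lemma along the imaginary axis gives $\pi^{-1}\int\ell+2\int\operatorname{Im}\zeta\,d\mu\le\kappa$.

There is a finitely supported measure $\mu'$, symmetric about the imaginary axis, such that
$$P[\ell]+\int G(\cdot,\zeta)\,d\mu'\ge\Psi-\varepsilon,\qquad\kappa':=\frac1\pi\int\ell+2\int\operatorname{Im}\zeta\,d\mu'\le\kappa+\varepsilon.\tag{4.6}$$
Indeed, the first inequality needs checking only on $\{P[\Psi]\le\Psi-\varepsilon\}$, a compact subset of $\mathbb C_+$. In the decomposition, replace $G$ by $\min(G,k)$ and restrict $\mu$ to $\operatorname{Im}\zeta\ge1/k$. The resulting continuous functions increase to $u_*$, so one of them exceeds $\Psi-\varepsilon/2$ on this compact set. Approximate its integral by a Riemann sum and symmetrize.

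Now put $M=L/(1-3\varepsilon)$ and
$$\Theta(z)=\Theta_{M\ell}(z/\sqrt M)\prod_\zeta\left(\frac{z-\sqrt M\zeta}{z-\sqrt M\bar\zeta}\right)^{\lceil M\mu'\{\zeta\}\rceil},\qquad\Phi(z)=\frac{\Theta(z)}{(1-iz)^s}.$$
Then $\Phi$ is admissible, and (4.6) gives
$$|\Theta(z)|^2\le\min\big(1,\ n^{-1-\varepsilon}e^{|z|^2}\big).\tag{4.7}$$

Let $\Lambda=\kappa'M^{3/2}$ and fix $y>0$. For $\eta\ne0$ we have $-\log|\Theta(\sqrt\Lambda\,\eta+iy)|\to y/\eta^2$. For all $\xi$ we have $-\log|\Theta(\xi+iy)|\ge c\Lambda/(M+\xi^2)$. The range $|\xi|\le\sqrt M$ is thus negligible in (2.1), and dominated convergence on the remaining range gives
$$\Lambda^rS_\Phi(y)\to\frac1{2\pi}\int|\eta|^{-2r-1}e^{-2y/\eta^2}d\eta=\int_0^\infty e^{-2yt}\,d\Big(\frac{t^r}{2\pi r}\Big).$$
By the extended continuity theorem for Laplace transforms [11, XIII.1],
$$\sigma_\Phi^2(t)\sim\frac{(t/\Lambda)^r}{2\pi r},\qquad t>0.\tag{4.8}$$

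Apply Lemma 3.1 at $x-\varepsilon$ with $\delta=\varepsilon$. Let $f_0$ be the convolution of $\Gamma_s$ with an exponential density whose rate is fixed, at most $\varepsilon$, and so small that $\|f_0\|_{(s)}\le\varepsilon B$. Put
$$f_\pm=f_0\pm(1-\varepsilon)B\,h(\cdot-\varepsilon).$$
By (3.2), $\sup_te^{\varepsilon t}|h(t)|\le C\|\Phi(\cdot+i\varepsilon)\|_2\to0$. Also $f_0(t)\ge ce^{-\varepsilon t}$ for $t\ge\varepsilon$. So for large $n$ we have $f_\pm\ge f_0/2$ and $f_\pm\in\mathcal F$.

It follows that $g_-(t+\varepsilon)\ge ce^{-2\varepsilon t}$ for $t\ge0$, and $g_-(t+\varepsilon)\ge ce^{-t^2/2}$ for $t\le0$. For $t\le0$ we also have $e^{t^2/2}\le C\int_0^\infty e^{-2yt-2y^2}dy$. Plancherel's theorem now gives
$$\chi^2(g_+,g_-)\le C\int|\hat h(\xi-i\varepsilon)|^2e^{-\xi^2}d\xi+C\iint_{\mathbb C_+}|\hat h(z)|^2e^{-|z|^2}d\xi\,dy .$$
Use $|\hat h(z)|\le\sqrt x\,|\Theta(z+2i\varepsilon)|$ and (4.7), and split both integrals at $|z|=2\sqrt L$. The result is at most $n^{-1-\varepsilon}e^{C\sqrt L}+Cn^{-3}=o(1/n)$.

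The total variation distance between the two sample laws therefore tends to zero. The minimax risk is then asymptotically at least half the distance between the targets:
$$R_n(x)\ge(1-o(1))(1-\varepsilon)Be^{-4\varepsilon x}\sigma_\Phi(x-\varepsilon).$$
Together with (4.8), this completes the proof. ∎

*Example 4.1 (arbitrarily placed zeros).* Let $j=1$ and $\gamma\ge0$. Suppose that $\log|\varphi(t)|+\gamma\log(1+|t|)$ has uniformly bounded $L_1$-norms on unit intervals. By (2.3),
$$|\Phi_n(\xi+i)|\le C\min\big\{(1+|\xi|)^{-s},\ n^{-1/2}(1+|\xi|)^\gamma\big\}.$$
Theorem 3.1 and (2.2) give $R_n(x)\le Cn^{-(2s-1)/(4s+4\gamma)}$, the classical rate for errors without zeros. The hypothesis covers the errors of [3] and requires no arithmetic structure of the zeros.

*Example 4.2 (two Cantor errors).* Let $U=\sum_{k\ge1}\pm b^{-k}$ with independent symmetric signs, so that $\varphi(t)=\prod_k\cos(b^{-k}t)$.

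For $b=4$ we have $|\varphi(t)|\ge|\sin t/t|$. Condition (3.6) holds, and the rate is polynomial.

For $b=3$, take $\xi=3^m\pi/2$. Then $|\cos(3^{-k}t)|\le3^{-k}|t-\xi|$ for $k\le m$. For each $A$ and large $m$, this gives $|\varphi(t)|\le e^{-cm^2}$ throughout $|t-\xi|\le A\log\xi$. By Theorem 3.3, no polynomial rate is possible at any $x>0$.

*Example 4.3 (the exponent 2 in Theorem 3.2 is sharp).* Let $j=1$ and $U=-K+e^{-K/\gamma}Z$, where $\gamma>0$, $\mathbf P(K=k)$ is proportional to $e^{-k}$ for $k\ge0$, and $Z$ is an independent standard normal variable. This error has an exponential moment. Fix $0<\theta<1/2$, so that $Ee^{-2\theta U}<\infty$.

With $m=\lfloor\gamma\log\xi\rfloor$, the functions $w\mapsto e^{m+i(\xi+w)m}\varphi(\xi+w)$ are locally bounded in $\operatorname{Im}w<1$ as $\xi\to\infty$. Each limit function is a nonzero constant times
$$\sum_{k\in\mathbb Z}e^{-k-i(\omega+w)k}\exp\big(-\lambda e^{-2k/\gamma}\big),\qquad\omega\in\mathbb R,\ \lambda>0,$$
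and is not identically zero. Hence $|\varphi(t)|\le C|t|^{-\gamma}$, and $\varphi(\cdot+i\theta)$ satisfies the hypothesis of Example 4.1 with exponent $(1-\theta)\gamma$.

Repeat the proof of Theorem 3.1 for $e^{-\theta t}f(t)$ and $e^{-\theta u}dF_U(u)$, weighting the $i$th observation by $e^{-\theta Y_i}$. This is possible because $\|e^{-\theta t}f\|_{(s)}\le B$ and $e^{-2\theta t}g(t)$ is uniformly bounded. We obtain
$$R_n(x)\le Cn^{-(2s-1)/(4s+4(1-\theta)\gamma)}.$$

On the other hand, $\sigma_n(x)$ is the norm of $h\mapsto h(x)$ with respect to (3.1). Test it on a smooth bump at $x$ of width $n^{-1/(2s+2\gamma)}$ with more than $\gamma$ vanishing moments. This gives $\sigma_n(x)\ge cn^{-(2s-1)/(4s+4\gamma)}$, for real $n$ as well.

Given $A<2$, take $\theta$ close to $1/2$ and $\gamma$ large. Then $R_n(x)/\sigma_{n^A}(x)$ tends to zero like a power of $n$. So the exponent 2 in Theorem 3.2(i) and (ii) cannot be replaced by a smaller one.
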